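# Complexity of Nonlinear Equations Satisfying a Two-Way Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

AMS Subject classifications: 65H10, 65Y20, 68Q17.

Key words and phrases: complexity, information operator, two-way Lipschitz condition, curse of dimensionality, nonlinear equations.

**Abstract.**

We seek a point $x^*$ with $\|f(x^*)\|\le\varepsilon$, where $f$ maps the cube $[0,1]^m$ into $\mathbb R^p$, has a zero, and satisfies $K_1\|x-y\|\le\|f(x)-f(y)\|\le K_2\|x-y\|$ in the infinity norm. Sikorski conjectured that the complexity is roughly $((K_2-K_1)/(2\varepsilon))^m$. We show that for nonadaptive information this is correct up to an absolute factor in the base, and that adaptive information obeys a different law.

Fix a non-integer ratio $\kappa=K_2/K_1>1$ and let $\varepsilon/K_1$ be small. For $p\ge3m$ the minimal number of adaptively chosen linear functionals is, to within a factor $O(mp)$,
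$$\Big(\Big\lfloor\frac{K_2}{2K_1}\Big\rfloor+1\Big)^m+\Big(\Big\lfloor\frac{K_2-K_1}{2K_1}\Big\rfloor+1\Big)^m\log\frac{K_1}{\varepsilon}.$$
The upper bound is attained by function values for every $p\ge m$. The second term is necessary already for $p=m+1$. Thus for $p=3m$ the curse of dimensionality begins at $\kappa=2$, and it begins to multiply the cost of each digit at $\kappa=3$. For square systems we prove that the cost is polynomial if $\kappa<2$ and exponential in $m$ if $\kappa>5$. Their exact threshold remains open.

## 0. Introduction.

Let $B=[0,1]^m$ and let $\|\cdot\|$ be the infinity norm. For a transformation $f:B\to\mathbb R^p$ having a zero we want a point $x^*\in B$ such that

$$(0.1)\qquad \|f(x^*)\|\le\varepsilon .$$

Sikorski [10] solved this problem for functions with Lipschitz constant $K$. About $(K/(2\varepsilon))^m$ function values are needed, and neither adaption nor the use of arbitrary linear functionals gives an essential saving. At the end of that paper he asked how the answer changes if $f$ satisfies the two-way condition

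$$(0.2)\qquad K_1\|x-y\|\le\|f(x)-f(y)\|\le K_2\|x-y\|,\qquad x,y\in B,$$

and he conjectured that the complexity is roughly $(\lceil (K_2-K_1)/(2\varepsilon)\rceil-1)^m$ evaluations. Condition (0.2) says that the system is well conditioned. It forces $p\ge m$ and requires neither smoothness nor monotonicity.

Taken literally, the conjecture fails for $m=1$, where bisection applies. The substantial question is the dependence on $m$. Does good conditioning remove the curse of dimensionality, and if it does not, what is the base of the exponential? Put

$$(0.3)\qquad \kappa=\frac{K_2}{K_1},\qquad a=\Big\lfloor\frac{K_2}{2K_1}\Big\rfloor+1,\qquad b=\Big\lfloor\frac{K_2-K_1}{2K_1}\Big\rfloor+1 .$$

Let $\kappa$ be fixed and not an integer, let $p\ge3m$, and let $\varepsilon/K_1$ be small. We prove that the minimal number of linear functionals is

$$(0.4)\qquad a^m+b^m\log(K_1/\varepsilon)$$

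to within a factor $O(mp)$. Up to rounding, $a$ is the base in Sikorski's theorem and $b$ is the base in his conjecture, each with $\varepsilon$ replaced by $K_1$. The complexity is therefore a staircase in $\kappa$, whose first steps are as follows.

| range of $\kappa$ | order of (0.4) |
|---|---|
| $1<\kappa<2$ | $\log(K_1/\varepsilon)$ |
| $2<\kappa<3$ | $2^m+\log(K_1/\varepsilon)$ |
| $3<\kappa<4$ | $2^m\log(K_1/\varepsilon)$ |
| $4<\kappa<5$ | $3^m+2^m\log(K_1/\varepsilon)$ |

The two terms have different sources. The first is paid once, because $f$ cannot be evaluated outside $B$. The second is paid at every scale, and one surplus equation, $p=m+1$, suffices to force it.

The lower bounds hold for arbitrary adaptive linear functionals. Those with base at least 2 also hold for randomized algorithms using function values. For nonadaptive information we show that the conjectured formula is correct up to an absolute factor in the base.

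For square systems our results are less complete. If $\kappa<2$, then $O(\log m+\log(K_2/\varepsilon))$ evaluations suffice. If $\kappa>5$, exponentially many are needed, and for large $\kappa$ the base lies between about $\kappa/4$ and $\kappa/2$.

The scalar Lipschitz problem was treated by Sukharev [11]. The optimality of bisection among general information operators is due to Sikorski [9], and Theorem 4.2 is an analogue of that result for the class (0.2). Covering methods of global optimization give bounds of the form $C^m\log(1/\varepsilon)$ under two-sided growth conditions, see Perevozchikov [8] and Munos [7]. Such bounds are exponential in $m$ for every $\kappa$. For fixed points in the infinity norm, Hirsch, Papadimitriou and Vavasis [5] proved an exponential lower bound for Lipschitz maps, and Chen, Li and Yannakakis [3] a polynomial upper bound for contractions. These classes differ from ours.

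Theorem 2.2 is a version on the cube of the theorem of Amir [1] and Cambern [2], whose nonlinear form for whole spaces is due to Galego and Porto da Silva [4]. The shears in Section 3 are a standard way of building bi-Lipschitz maps, see for example [6]. The trace estimate behind Lemma 4.1 is also standard. We apply it with weights that move down a tree.

Section 1 fixes the model, which is that of Traub and Woźniakowski [12]. Section 2 gives the algorithms. In Section 3 we construct the hard functions and bound the number of function values from below. Section 4 extends the bounds to general information operators, and Section 5 treats nonadaptive ones. The main theorem is assembled in Section 6, and Section 7 lists what remains open.

## 1. Basic definitions - formulation of the problem.

Let $p\ge m\ge1$ and $0<K_1<K_2$. Let $F$ be the class of all $f:B\to\mathbb R^p$ that satisfy (0.2) and have a zero $z\in B$. The zero is unique, and

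$$(1.1)\qquad K_1\|x-z\|\le\|f(x)\|\le K_2\|x-z\|,\qquad x\in B .$$

An *information operator* of cardinality $n$ has the form

$$(1.2)\qquad N_n(f)=[L_1(f),L_2(f;y_1),\dots,L_n(f;y_1,\dots,y_{n-1})].$$

Here $y_i$ is the $i$-th computed value, and $L_i(\cdot\,;y_1,\dots,y_{i-1})$ is a real linear functional on the space of Lipschitz maps $B\to\mathbb R^p$. The operator is *nonadaptive* if no $L_i$ depends on earlier values. By an *evaluation* we mean the vector $f(x)$, which counts as $p$ functionals.

An *algorithm* is a mapping $\varphi:N_n(F)\to B$. The *radius of information* and the minimal cardinality are

$$(1.3)\qquad r(N_n)=\inf_\varphi\sup_{f\in F}\|f(\varphi(N_n(f)))\|,\qquad n(\varepsilon)=\min\{n:\ r(N_n)\le\varepsilon\text{ for some }N_n\}.$$

If $f,\tilde f\in F$ have zeros $z,\tilde z$ and $N_n(f)=N_n(\tilde f)$, then (1.1) gives

$$(1.4)\qquad r(N_n)\ge K_1\|z-\tilde z\|/2 .$$

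We write $B(x,r)$ for the closed cube with center $x$ and radius $r$, and $t_+=\max(t,0)$. We use two familiar facts. The Lipschitz constant of a real Lipschitz function on $B$ is the essential supremum of the $\ell_1$ norm of its gradient. That gradient vanishes almost everywhere on each level set.

## 2. Adaptive Algorithms.

The first algorithm keeps a cube $B(o,w)\subset B$ that contains $z$. Initially this cube is $B$. One *sweep* depends on an integer $k\ge1$ and on numbers $e\ge0$, $\delta>0$ such that

$$(2.1)\qquad e\le 1/k-\delta,\qquad \kappa/k\le2+e-\delta .$$

We require that, for each $i$, at least one of the numbers $o_i\pm(1+e)w$ lies in $[0,1]$.

Consider the axis $i$. After a reflection we may assume that $o_i+(1+e)w\le1$. Evaluate $f$ at the $k^{m-1}$ points $x$ for which $x_i=o_i+(1+e)w$ and every other $x_l$ is the midpoint of one of the $k$ equal parts of $[o_l-w,o_l+w]$. There are two cases.

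(a) Some point has $\|f(x)\|\le K_2w/k$. Then $\|x-z\|\le\kappa w/k$ by (1.1), so
$$z_i\ge o_i+(1+e-\kappa/k)w\ge o_i-(1-\delta)w .$$

(b) No point has this property. Then all the points are at distance greater than $w/k$ from $z$. One of them is within $w/k$ of $z$ in all coordinates $l\ne i$. Since $z_i\le x_i$, we get
$$z_i<o_i+(1+e-1/k)w\le o_i+(1-\delta)w .$$

In either case a piece of length $\delta w$ is removed from one end of the $i$-th side. Doing this for all $i$ replaces $w$ by $(1-\delta/2)w$ at the cost of $mk^{m-1}$ evaluations.

By (0.3) we have $\kappa<2a$ and $2b-1\le\kappa<2b+1$. Hence
$$\delta_a=\min(1/a,\,2-\kappa/a)>0,\qquad \delta_b=(2b+1-\kappa)/(2b)\in(0,1/b].$$
While $w>1/4$ we sweep with $(k,e,\delta)=(a,0,\delta_a)$. Once $w\le1/4$, each side has room at least $w$ beyond one of its ends, and we sweep with $(k,e,\delta)=(b,\,1/b-\delta_b,\,\delta_b)$. Both triples satisfy (2.1). When $K_2w\le\varepsilon$ we return $x^*=o$. This proves:

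**Theorem 2.1:** For all $p\ge m$ and $0<\varepsilon<K_2$, problem (0.1) can be solved with at most
$$m\,a^{m-1}\lceil2/\delta_a\rceil+m\,b^{m-1}\lceil(2/\delta_b)\ln(K_2/\varepsilon)\rceil$$
evaluations and $O(p)$ arithmetic operations and comparisons per evaluation. □

The algorithm uses only the norms $\|f(x)\|$ and inequality (1.1). For square systems with $\kappa<2$ the components of $f$ give more.

**Theorem 2.2:** Let $p=m$, $\kappa<2$ and $q=2(1-1/\kappa)<1$. After the components of $f$ are suitably permuted and multiplied by signs, the map $T(x)=x-f(x)/K_2$ has Lipschitz constant at most $q$. For $0<\varepsilon<K_2$, problem (0.1) can be solved with
$$\lceil\log_2m\rceil+2+\lceil\log(K_2/\varepsilon)/\log(1/q)\rceil$$
evaluations. □

**Proof:** Let $h>0$ and $B(x,h)\subset B$, and let $e_i$ be the unit vectors. Call $j$ a *witness* for $i$ if
$$|f_j(x+he_i)-f_j(x-he_i)|\ge2K_1h .$$
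By (0.2) every $i$ has a witness. Suppose $j$ is a witness for both $i$ and $l\ne i$. For suitable $u=\pm he_i$ and $v=\pm he_l$,
$$4K_1h\le[f_j(x+u)-f_j(x-v)]+[f_j(x+v)-f_j(x-u)]\le2K_2h,$$
because $\|u+v\|=h$. This contradicts $\kappa<2$. As there are only $m$ components, every $i$ has exactly one witness, and the witnesses form a permutation.

For fixed $i$, the pairs $(x,h)$ with a given witness and a given sign of the difference form a relatively closed set. These finitely many sets partition a convex set, so witness and sign do not depend on $(x,h)$. After relabelling, $\partial_if_i\ge K_1$ almost everywhere. Since also $\|\nabla f_i\|_1\le K_2$,
$$\|\nabla T_i\|_1\le2(K_2-\partial_if_i)/K_2\le q .$$

In particular, $f_i(x)-f_i(y)$ has the sign of $x_i-y_i$ whenever $|x_i-y_i|=\|x-y\|>0$. Compare the value of $f$ at the center of $B$ with its values at vertices. The vertex $(1,\dots,1)$ reveals the signs. A further $\lceil\log_2m\rceil$ vertices, which encode the binary digits of the indices, reveal the permutation. Now iterate $T$ followed by the coordinatewise projection onto $B$. Each step multiplies the distance to $z$ by at most $q$. □

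## 3. Hard Functions.

All our exponential lower bounds come from families of the following kind.

A *$(Q,J,\lambda,R)$-nest* is a complete rooted tree of depth $J$, in which each inner vertex has $Q$ children, together with a set $U_v\subset B$ and a map $g_v:B\to\mathbb R^p$ for every vertex $v$. We require that:

(i) $U_{\rm root}=B$, and the sets of the children of $v$ are pairwise disjoint subsets of $U_v$;

(ii) $g_v$ has Lipschitz constant at most $\lambda$, and outside $U_v$ it coincides with the map of the parent of $v$;

(iii) if $v$ is a leaf, then $\|g_v(x)-g_v(y)\|\ge\|x-y\|$ on $B$, the map $g_v$ has a zero $z_v$, and $U_v$ contains all $x\in B$ with $\|x-z_v\|<R$.

Zeros of different leaves are at least $2R$ apart. A nest for the dimensions $(m,p)$ yields one with the same parameters for $(m+i,p+j)$, $j\ge i\ge0$: append the new variables as components and fill up with zeros.

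**Lemma 3.1:** Let $k\ge2$ be an integer.

(a) If $p=m+1$ and $\lambda>2k-1$, there is a $(k^m,J,\lambda,\theta^{J-1}/(2k))$-nest for every $J\ge1$.

(b) If $p=m\ge2$ and $\lambda>4k-1$, there is a $(k^{m-1},J,\lambda,\theta^{J-1}/(2k))$-nest for every $J\ge1$.

In each case $\theta\in(0,1)$ depends only on $k$ and $\lambda$. □

**Proof:** (a) Put $\ell=(\lambda-1)/2>k-1$ and choose $\theta>0$ with $\ell(1-k\theta)\ge k-1$. Let
$$r_j=\theta^{j-1}/(2k),\qquad w_j=(1-k\theta)r_j,\qquad S_j=w_j+\dots+w_J,\qquad S_{J+1}=0 .$$
The center of the root is the center of $B$. If $v$ has depth $j<J$ and center $z_v$, divide $B(z_v,kr_{j+1})$ into $k^m$ cubes of radius $r_{j+1}$. Their interiors and centers are the sets and centers of the children of $v$.

Let $v$ have depth $j$, and let $v_0,\dots,v_j=v$ be the path from the root. Define the height
$$s_v(x)=S_{j+1}+\sum_{i=1}^{j}\min\big((\|x-z_{v_i}\|-kr_{i+1})_+,\ w_i\big).$$
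The $i$-th term varies only where $kr_{i+1}\le\|x-z_{v_i}\|\le r_i$. These shells have disjoint interiors, so $s_v$ has Lipschitz constant at most 1.

Let $\gamma_v:[S_{j+1},\infty)\to B$ be the piecewise linear curve with $\gamma_v(S_{i+1})=z_{v_i}$ for $0\le i\le j$ which is constant on $[S_1,\infty)$. Its speed on the $i$-th piece is at most $(k-1)r_i/w_i\le\ell$. Put

$$(3.1)\qquad g_v(x)=\Big(\frac{\lambda}{1+\ell}\,\big(x-\gamma_v(s_v(x))\big),\ \ \lambda s_v(x)\Big).$$

This map has Lipschitz constant at most $\lambda$. Outside $U_v$ the height $s_v$ equals the height of the parent and is at least $S_j$. On $[S_j,\infty)$ the curve $\gamma_v$ equals the curve of the parent. This gives (ii).

If $g_v(x)=(y',y'')$, then
$$x=\frac{1+\ell}{\lambda}\,y'+\gamma_v(y''/\lambda).$$
The right side has Lipschitz constant at most $(1+2\ell)/\lambda=1$ as a function of $(y',y'')$, so $g_v$ does not decrease distances. For a leaf we have $s_v(z_v)=0$ and $\gamma_v(0)=z_v$, hence $g_v(z_v)=0$. Thus (iii) holds with $R=r_J$.

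(b) Put $\ell=(\lambda-3)/4>k-1$, and construct $U_v$, $s_v$, $\gamma_v$ as above in dimension $m-1$. Write the points of $B$ as $(x,t)$ with $t\in[0,1]$. With $\mu=1+1/(2\ell)$ and $\sigma=s_v(x)+\mu t$, put

$$(3.2)\qquad g_v(x,t)=\big(2(x-\gamma_v(\sigma)),\ \ 2\ell\sigma\big),$$

and use the sets $U_v\times[0,1]$. The Lipschitz constant is at most $2+2\ell(1+\mu)=4\ell+3=\lambda$. Since $\sigma\ge s_v(x)$, property (ii) follows as before.

The inverse is given by
$$x=y'/2+\gamma_v\big(y''/(2\ell)\big),\qquad t=\big(y''/(2\ell)-s_v(x)\big)/\mu .$$
The first expression has Lipschitz constant at most 1. Hence the second has constant at most $(1/(2\ell)+1)/\mu=1$. The zero of a leaf is $(z_v,0)$. □

The next two nests have depth one. They profit from placing the zeros on the boundary of $B$.

**Lemma 3.2:**

(a) If $p=3m$ and $k\ge2$, there is a $(k^m,1,2k-2,1/(2k-2))$-nest.

(b) If $p=m\ge2$, there is a $(2^{m-1},1,5,1/2)$-nest. □

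**Proof:** (a) Let $R=1/(2k-2)$. The leaves are the points $z$ with coordinates in $\{0,2R,4R,\dots,1\}$, and $U_z=\{x\in B:\|x-z\|<R\}$. Define $Y(t)=(-1)^j(t-2jR)$ for $|t-2jR|\le R$. This is a continuous zigzag with slopes $\pm1$. The root map has the components $x_i$, $1-x_i$, $Y(x_i)$, $i=1,\dots,m$. The map $g_z$ has the components

$$(3.3)\qquad \min\big(x_i,\|x-z\|/R\big),\qquad\min\big(1-x_i,\|x-z\|/R\big),\qquad Y(x_i).$$

It has Lipschitz constant at most $1/R$, vanishes at $z$, and equals the root map outside $U_z$.

Let $|x_i-y_i|=\|x-y\|$. If both points lie in $U_z$, then $|Y(x_i)-Y(y_i)|=\|x-y\|$. Otherwise we may assume $y\notin U_z$. If $y_i\ge x_i$, the first component in (3.3) equals $y_i$ at $y$ and is at most $x_i$ at $x$. If $y_i<x_i$, argue in the same way with the second component. This proves (iii).

(b) We work on the cube $[-1,1]^{m-1}\times[0,2]$ and rescale afterwards. For $z\in\{-1,1\}^{m-1}$ put $\rho=\|x-z\|=1-\min_iz_ix_i$, $\sigma=t+\min(\rho,1)$, and
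$$g_z(x,t)=\Big(\tfrac53\big(x-(1-\sigma)_+z\big),\ \tfrac52\sigma\Big).$$
The function $\sigma$ has Lipschitz constant 2, so $g_z$ has constant at most 5. The map vanishes at $(z,0)$. Outside $U_z=\{\rho<1\}$ it equals the root map $(\frac53x,\frac52(t+1))$.

From the value $(y',y'')$ we recover $\sigma=\frac25y''$ and
$$x=\tfrac35y'+(1-\sigma)_+z,\qquad t=\max\big((\sigma-1)_++\tfrac35\min_iz_iy_i',\ \sigma-1\big).$$
Both expressions have Lipschitz constant at most $\frac35+\frac25=1$. □

For function values a nest gives a lower bound at once, even against randomized algorithms.

**Theorem 3.1:** Suppose there is a $(Q,J,\lambda,R)$-nest with $\lambda\le\kappa$, and let $\varepsilon<K_1R$. If a randomized algorithm uses at most $n$ evaluations and solves (0.1) with probability greater than $1/2$ for every $f\in F$, then $n\ge J(Q-1)/2$. □

**Proof:** Choose a leaf $w$ uniformly at random and let $f=K_1g_w\in F$. Fix the random choices of the algorithm, and regard its output as one more evaluation point. A correct output lies in $U_w$.

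We answer the evaluations as follows. Keep the deepest vertex $v$ known to lie on the path to $w$, initially the root. If the point $x$ lies in $U_u$ for an untested child $u$ of $v$, test whether $u$ is on the path. If it is, replace $v$ by $u$ and repeat. When this stops, $f(x)=K_1g_v(x)$ by (i) and (ii).

Each point causes at most one negative test. A correct output causes none and leads to $w$. Hence success implies that $w$ is reached after at most $n$ negative tests.

If $w$ has not been reached at the end, continue testing in any order. The numbers of negative tests on the $J$ levels are then independent and uniform on $\{0,\dots,Q-1\}$. By symmetry their sum is at least $J(Q-1)/2$ with probability at least $1/2$. □

## 4. General Information Operators.

A linear functional can sense all the sets $U_v$, at all depths, at the same time. We cancel its effect by small perturbations. The difficulty is to keep these perturbations from accumulating over many levels, and to keep them away from the zero.

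Let $\mathcal T$ be the vertex set of a complete tree in which each inner vertex has $Q$ children. For $v\in\mathcal T$ define weights $\omega_v\in\mathbb R^{\mathcal T}$ by
$$\omega_v(u)=\begin{cases}0&\text{if }u=v\text{ or }u\text{ is an ancestor of }v,\\ 2^{-\operatorname{dist}(u,v)}&\text{otherwise.}\end{cases}$$
For a finite set $V\subset\mathbb R^{\mathcal T}$, let $\Pi$ be the orthogonal projection onto $\{\omega_v\xi:\xi\in\operatorname{span}V\}$, where the product is coordinatewise. Let $\tau(V,v)$ be the sum of the diagonal entries $\Pi_{uu}$ over the proper descendants $u$ of $v$. In particular $\tau(\emptyset,v)=0$.

**Lemma 4.1:** Let $0<\eta\le1$, $s\ge1$ and $Q\ge128s/\eta$. Suppose that $v$ is not a leaf, that $\tau(V,v)\le\eta$, and that $V'$ arises from $V$ by adding at most $s$ vectors. Then $v$ has at least two children $v'$ with the following properties: $\tau(V',v')\le\eta$, and there is a vector $d$ orthogonal to $V'$ such that

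$$(4.1)\qquad d_{v'}=1,\qquad|d_u|\le\sqrt\eta\,\omega_v(u)\quad\text{for }u\ne v' .$$ □

**Proof:** Let $\Pi$ belong to the pair $(V',v)$. It exceeds the projection for $(V,v)$ by a projection of rank at most $s$, so $\tau(V',v)\le2s$. The subtrees of the children partition the proper descendants of $v$. Hence for at least two children $v'$,

$$(4.2)\qquad\sum_{u\text{ in the subtree of }v'}\Pi_{uu}\le\frac{2s}{Q-1}\le\frac{\eta}{32}.$$

Put $y=(I-\Pi)e_{v'}/(1-\Pi_{v'v'})$. Then $y_{v'}=1$. Since $\Pi_{uv'}^2\le\Pi_{v'v'}$, we have $|y_u|\le\sqrt\eta/2$ for $u\ne v'$. The vector $d=2\omega_vy$ is orthogonal to $V'$ and satisfies (4.1).

It remains to estimate $\tau(V',v')$. Note that $\Pi_{uu}$ is the least constant for which
$$(\omega_v(u)\xi_u)^2\le\Pi_{uu}\|\omega_v\xi\|_2^2\qquad\text{for all }\xi\in\operatorname{span}V' .$$
We have $\omega_{v'}(u)\ge\omega_v(u)/2$ for all $u\neq v'$, and therefore
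$$\|\omega_{v'}\xi\|_2^2\ge\tfrac14(1-\Pi_{v'v'})\|\omega_v\xi\|_2^2\ge\tfrac18\|\omega_v\xi\|_2^2 .$$
On the proper descendants of $v'$ we have $\omega_{v'}=2\omega_v$. So their diagonal entries grow by a factor of at most 32 when $v$ is replaced by $v'$. Now (4.2) gives $\tau(V',v')\le\eta$. □

We shall also use that for a path $P$ starting at the root and for any vertex $u$,

$$(4.3)\qquad\sum_{v\in P}2^{-\operatorname{dist}(u,v)}\le3\cdot2^{-\operatorname{dist}(u,P)} .$$

**Theorem 4.1:** For $1\le\lambda<\kappa$ there are $c>0$ and $Q_0$, depending only on $\lambda$ and $\kappa$, with the following property. If there is a $(Q,J,\lambda,R)$-nest with $Q\ge Q_0$, then $n(\varepsilon)\ge c\,QJ$ for all $\varepsilon<K_1R$. □

**Proof:** Choose $\eta>0$ so small that $\Delta=12\lambda\sqrt\eta$ satisfies $\Delta<1$ and $(\lambda+\Delta)/(1-\Delta)\le\kappa$. Put $Q_0=128/\eta$ and $s=\lfloor\eta Q/128\rfloor\ge1$. We show that $r(N_n)\ge K_1R$ for every $N_n$ with $n=sJ$.

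Let $h_u$ be $g_u$ minus the map of the parent of $u$, and let $h_{\rm root}=0$. Then $h_u$ vanishes outside $U_u$ and has Lipschitz constant at most $2\lambda$. For $\beta\in\mathbb R^{\mathcal T}$ define
$$f^\beta=\frac{K_1}{1-\Delta}\Big(g_{\rm root}+\sum_u\beta_uh_u\Big).$$
With a functional $L$ we associate the vector $(L(h_u))_u$.

Start with $\beta=0$, $V=\emptyset$ and the root $v_0$. In round $j=1,\dots,J$ answer the next $s$ functionals by their values on the current $f^\beta$, and add their vectors to $V$. Lemma 4.1 supplies a child $v_j$ of $v_{j-1}$ and a vector $d^j$. Replace $\beta$ by
$$\beta+(1-\beta_{v_j})\,d^j .$$
This changes none of the answers given so far. It makes $\beta_{v_j}=1$, and it leaves $\beta_{v_1}=\dots=\beta_{v_{j-1}}=1$ because $\omega_{v_{j-1}}$ vanishes at these vertices.

By induction the multipliers $1-\beta_{v_j}$ have modulus at most 2. Indeed, by (4.1) and (4.3) the earlier rounds contribute at most $6\sqrt\eta\le1$ to $|\beta_{v_j}|$. For the same reason, if $P$ is the final path, then

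$$(4.4)\qquad|\beta_u|\le6\sqrt\eta\;2^{-\operatorname{dist}(u,P)},\qquad u\notin P .$$

The final function is
$$f^\beta=\frac{K_1}{1-\Delta}\,(g_{v_J}+E),\qquad E=\sum_{u\notin P}\beta_uh_u .$$
The vertices $u$ whose sets contain a given point form a chain. The members of this chain outside $P$ have distances $1,2,\dots$ from $P$. By (4.4) the Lipschitz constant of $E$ is at most $2\lambda\cdot6\sqrt\eta=\Delta$. Hence $f^\beta$ satisfies (0.2). No set $U_u$ with $u\notin P$ contains $z_{v_J}$, so $f^\beta(z_{v_J})=0$ and $f^\beta\in F$.

In the last round Lemma 4.1 offers two choices of $v_J$. They give two functions in $F$ with the same information and with zeros at least $2R$ apart. Now (1.4) yields $r(N_n)\ge K_1R$. Finally $sJ\ge\eta QJ/256$. □

The same lemma shows that the logarithm is present for every $\kappa>1$.

**Theorem 4.2:** There is $\theta\in(0,1)$, depending only on $\kappa$, such that $r(N_n)\ge K_1\theta^{n+1}$ for all $p\ge m\ge1$ and all $N_n$. □

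**Proof:** Put $\bar K=(K_1+K_2)/2$ and $D=(K_2-K_1)/2$. We use functions of the form $(g(x_1),\bar Kx_2,\dots,\bar Kx_m,0,\dots,0)$, so it suffices to treat $m=p=1$.

Take a tree of depth $n$ with $Q=128\cdot36$, and let $\eta=1/36$, $s=1$. Put $\theta=D/(16QK_2)$ and $r_j=\theta^j/2$. The root has center $1/2$. If $v$ has depth $j$ and center $z_v$, let
$$I_v=[z_v-Qr_{j+1},\,z_v+Qr_{j+1}],\qquad h_v(x)=\min\big((r_j-|x-z_v|)_+,\ r_j/2\big).$$
The centers of the children of $v$ are the midpoints of the $Q$ equal parts of $I_v$. Since $h_v$ is constant on $I_v$, the functions $h_u$ vary on essentially disjoint sets. Therefore
$$g^\beta(x)=\bar K(x-\tfrac12)+D\sum_u\beta_uh_u(x)$$
has all its slopes in $[K_1,K_2]$ whenever all $|\beta_u|\le1$.

After $j$ answers we shall have a vertex $v_j$ of depth $j$, a vector $\beta$ such that $g^\beta$ is consistent with the answers and vanishes at $z_{v_j}$, and a vector $d^j$ whose multiples can be added to $\beta$ without changing the answers. For $j\ge1$ the vector $d^j$ comes from Lemma 4.1. For $j=0$ take $\beta=0$ and let $d^0$ be the unit vector of the root.

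We claim that the zero can be moved to any $x\in I_{v_j}$ by adding $td^j$ with $|t|\le1/4$. Indeed, $|g^\beta(x)|\le K_2Qr_{j+1}=Dr_j/16$. Also $d^j$ vanishes on the ancestors of $v_j$, so
$$\sum_ud_u^jh_u(x)\ge\frac{r_j}2-\sum_{i>j}\frac{r_i}2\ge\frac{r_j}4 .$$
This proves the claim.

When the functional $L_{j+1}$ is presented, first apply Lemma 4.1 to obtain $v_{j+1}$ and $d^{j+1}$. Then move the zero to $z_{v_{j+1}}$ by means of $d^j$. Only then answer $L_{j+1}$, using the new $g^\beta$. By (4.1) and (4.3), at all times $|\beta_u|\le\frac14(1+3\sqrt\eta)<1$.

After $n$ answers the zero can still be moved to either end of $I_{v_n}$. By (1.4), $r(N_n)\ge K_1Qr_{n+1}\ge K_1\theta^{n+1}$. □

## 5. Nonadaptive Information.

Without adaption the complexity has the form that Sikorski predicted.

**Theorem 5.1:** Let $p\ge m$, and let $M\ge2$ be an integer.

(i) Every nonadaptive $N_n$ with $n<M^m$ has $r(N_n)\ge(K_2-K_1)/(8M)$.

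(ii) The evaluations at the $(M+1)^m$ points of the grid $\{0,1/M,\dots,1\}^m$ have radius at most $3(K_2-K_1)/(2M)$. □

**Proof:** Let $h=1/M$, and let $\bar K$ and $D$ be as in the previous proof.

(i) Divide $B$ into $M^m$ cubes with centers $o_j$. Some nontrivial combination
$$E(x)=D\sum_j\beta_j\,(h/2-\|x-o_j\|)_+\;e_1$$
is annihilated by $N_n$. Normalize it so that $\max_j|\beta_j|=1$, and let $o$ be a center at which this maximum is attained. The maps $f_\pm(x)=\bar K(x-o)\pm E(x)$, filled up with zero components if $p>m$, satisfy (0.2) and share their information. Each has a zero on the segment $o+[-h/2,h/2]e_1$. For any $x\in B$, with $\rho=\|x-o\|$,
$$\max_\pm\|f_\pm(x)\|\ge\max\big(\bar K\rho,\ D(h/2-\rho)\big)\ge Dh/4 .$$

(ii) If $\kappa\ge2$, the best grid point has residual at most $K_2h/2\le(K_2-K_1)h$. Let $\kappa<2$, and let $Z$ be the set of all $z\in B$ for which (1.1) holds at every grid point. Take $z,z'\in Z$ with $z_i>z_i'$. Then $\|x-z\|\le\kappa\|x-z'\|$ for all grid points $x$, and likewise with $z$ and $z'$ interchanged.

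If $z_i'\ge h/2$, choose a grid point with $h/2\le z_i'-x_i<3h/2$ and with its other coordinates within $h/2$ of those of $z'$. Then $\|x-z'\|=z_i'-x_i$, and we obtain
$$z_i-z_i'\le(\kappa-1)\,3h/2 .$$
The case $z_i\le1-h/2$ is symmetric. In the remaining case the grid point nearest to $z'$ has $\|x-z'\|\le h/2$ and $\|x-z\|>1-h/2\ge3h/2$, which is impossible.

Hence the center of the smallest box containing $Z$ is within $\frac34(\kappa-1)h$ of the zero. Its residual is at most $\frac34K_2(\kappa-1)h\le\frac32(K_2-K_1)h$. □

## 6. Complexity of the Problem.

Let one functional cost $c_1\ge1$, and let arithmetic operations and comparisons cost 1. The complexity $\mathrm{comp}(\varepsilon)$ is the minimal worst case cost of solving (0.1) in $F$. It is at least $c_1n(\varepsilon)$.

**Theorem 6.1:** Fix $\kappa>1$ and let $a,b$ be given by (0.3). There are positive constants $c,C,\varepsilon_0$, depending only on $\kappa$, such that the following statements hold for all $p\ge m\ge1$ and $0<\varepsilon\le\varepsilon_0K_1$.

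(i) We have
$$c_1n(\varepsilon)\le\mathrm{comp}(\varepsilon)\le C\,c_1\,mp\,\big(a^m+b^m\log(K_1/\varepsilon)\big).$$

(ii) If $p>m$ and $\kappa$ is not an odd integer, then $n(\varepsilon)\ge c\,b^m\log(K_1/\varepsilon)$.

(iii) If $\kappa$ is not an even integer, then $n(\varepsilon)\ge c\,a^{m'}$, where $m'=\min(m,\lfloor(p-m)/2\rfloor)$.

(iv) Let $p=m$. If $\kappa>5$, then $n(\varepsilon)\ge c\,2^m$. If $k\ge2$ is an integer with $4k-1<\kappa$, then $n(\varepsilon)\ge c\,k^{m-1}\log(K_1/\varepsilon)$.

In particular, if $\kappa$ is not an integer and $p\ge3m$, then $n(\varepsilon)$ and $\mathrm{comp}(\varepsilon)/c_1$ are given by (0.4) to within a factor $O(mp)$. If $\kappa$ is not an integer and $\lfloor\kappa\rfloor$ is odd, then $a=b$ and the same is true for every $p>m$. □

**Proof:** Part (i) is Theorem 2.1. Theorem 4.2 gives $n(\varepsilon)\ge c\log(K_1/\varepsilon)$ in all cases. This proves (ii)–(iv) whenever the exponential factor is bounded by a constant depending on $\kappa$. We may therefore assume that the nests below have $Q\ge Q_0$, and apply Theorem 4.1.

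For (ii) we have $2b-1<\kappa$. Use Lemma 3.1(a) with $k=b$ and a fixed $\lambda\in(2b-1,\kappa)$. Take the largest $J$ with $K_1\theta^{J-1}/(2b)>\varepsilon$. This $J$ has order $\log(K_1/\varepsilon)$.

For (iii) we have $2a-2<\kappa$. Use Lemma 3.2(a) with $k=a$ in $m'$ variables, and append the other $m-m'$ variables. This requires $m+2m'\le p$ components.

Part (iv) follows in the same way from Lemmas 3.2(b) and 3.1(b). □

**Corollary 6.1:** Fix $\kappa$ and $\gamma>0$, and let $(1+\gamma)m\le p\le m^{O(1)}$.

(i) If $\kappa<2$, the complexity is bounded by a polynomial in $m$ times $\log(K_1/\varepsilon)$, for $\varepsilon\le\varepsilon_0K_1$.

(ii) If $\kappa>2$, then for all sufficiently small $\varepsilon/K_1$ the complexity is exponential in $m$.

(iii) If only evaluations are permitted, the conclusion of (ii) holds for all $\kappa\ge2$, even for randomized algorithms. □

**Proof:** For $\kappa<2$ we have $a=b=1$, and Theorem 6.1(i) applies. For the other parts, Lemma 3.2(a) with $k=2$ gives a $(2^{m'},1,2,1/2)$-nest, and $m'$ grows linearly with $m$. Apply Theorem 4.1 and Theorem 3.1, respectively. □

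## 7. Final Remarks.

The bounds of Theorem 6.1 show how conditioning replaces accuracy. In the Lipschitz class the base of the exponential is of order $K_2/\varepsilon$. The lower inequality in (0.2) stops its growth when $\varepsilon$ reaches the order of $K_1$. Beyond that point every further digit has the same price. Function values achieve this, and at non-integer $\kappa$ and $p\ge3m$ general linear functionals can save at most a factor $O(mp)$.

We have not determined the threshold for square systems. By Theorems 2.2 and 6.1(iv) it lies between 2 and 5. For $p=m+1$ it lies between 2 and 3. Our hard square systems have their zeros on the boundary of $B$, so they give no lower bound for bi-Lipschitz homeomorphisms of the whole space.

Three smaller questions also remain. We do not know the exact first term for $m<p<3m$ when $\lfloor\kappa\rfloor$ is even. We do not know which of the two adjacent steps of the staircase is correct for general information when $\kappa$ is an integer. Finally, the factor $mp$ between our upper and lower bounds should be reduced.
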